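# Optimal Approximation Bounds for Testing the Nullspace Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nullspace constant $\alpha_k$ of an $m\times n$ matrix decides whether $\ell_1$ minimization recovers all signals with $k$ nonzero coefficients. D'Aspremont and El Ghaoui bounded $\alpha_k$ by semidefinite programming, with a tightness guarantee whose a priori factor is of order $n$, up to logarithms. We show that their relaxation, truncated at one, is always within a factor $\min\{k,\,1+(4m)^{1/3},\,2m/k\}$ of $\alpha_k$, and that its worst-case ratio has order exactly $m^{1/3}$. We then show that, under the randomized exponential time hypothesis, no polynomial-time algorithm improves this ratio by more than a polylogarithmic factor.

## 1 Introduction

A central question in compressed sensing is whether a given matrix allows sparse signals to be decoded by linear programming. Let $A\in\mathbf R^{m\times n}$ with $n>m$, and let $1\le k\le m$ be an integer. Every $x_0$ with at most $k$ nonzero coefficients is the unique solution of
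$$\begin{array}{ll}\text{minimize}&\|x\|_1\\ \text{subject to}&Ax=Ax_0\end{array}$$
if and only if the *nullspace constant*
$$\alpha_k=\max_{\{Ax=0,\ \|x\|_1=1\}}\|x\|_{k,1}$$
is below $1/2$, where $\|x\|_{k,1}$ is the sum of the $k$ largest magnitudes in $x$. See Donoho and Huo (2001), Cohen et al. (2009) or Juditsky and Nemirovski (2011).

Tillmann and Pfetsch (2014) show that computing $\alpha_k$ is NP-hard. Tractable upper bounds were derived by Juditsky and Nemirovski (2011) using linear programming, by d'Aspremont and El Ghaoui (2011) using semidefinite programming, and by Cho et al. (2018) by enumerating small supports. The tightness theorem of d'Aspremont and El Ghaoui involves a factor that depends on the optimal solution, for which their a priori estimate has order $n$, up to logarithms. The elementary inequalities $k/(m+1)\le\alpha_k\le\min\{1,k\alpha_1\}$ give an approximation ratio $O(\sqrt m)$, since $\alpha_1\le\alpha_k$ is easy to compute.

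In the other direction, both the linear and the semidefinite relaxation fail to certify recovery beyond $k=O(\sqrt m)$ when $n=2m$. On the subspaces of Kashin (1977), this gives a ratio of order $m^{1/4}$. Hardness of approximation is known for related quantities, such as restricted isometry parameters (Weed, 2018) and the $\ell_1\to\ell_2$ distortion of a subspace (Bhattiprolu, 2026). To our knowledge, neither the worst-case ratio of the relaxations nor the best ratio achievable for $\alpha_k$ in polynomial time has been determined.

Here we show that both are $m^{1/3}$, the second up to logarithms and under a standard complexity assumption. Writing $SDP_k$ for the semidefinite bound, we compute a lower bound $L_k$ such that
$$L_k\le\alpha_k\le\min\{1,SDP_k\}\le\min\{k,\ 1+(4m)^{1/3},\ 2m/k\}\,L_k .$$
On every matrix, $L_k$ is at least as large as the lower bound of d'Aspremont and El Ghaoui. We construct matrices on which the relaxation loses a constant multiple of $m^{1/3}$. Finally, under the randomized exponential time hypothesis, we show that no polynomial-time algorithm distinguishes $\alpha_k=1$ from $\alpha_k\le(\log m)^8/m^{1/3}$.

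Section 2 recalls the relaxations. Section 3 proves the tightness bound and gives matching examples. Section 4 proves the hardness result.

**Notation.** We write $[n]=\{1,\dots,n\}$. A matrix $X$ has columns $X_j$, entrywise norms $\|X\|_1$ and $\|X\|_\infty$, and spectral norm $\|X\|_2$. The letter $C$ denotes absolute constants.

## 2 Relaxations of the Nullspace Constant

The relaxation of d'Aspremont and El Ghaoui (2011) is
$$\begin{array}{ll}\text{maximize}&\mathbf{Tr}(Z)\\ \text{subject to}&AXA^T=0,\quad\|X\|_1\le1,\\ &\|Y\|_\infty\le1,\quad\|Y\|_1\le k^2,\quad\|Z\|_1\le k,\\ &\begin{pmatrix}X&Z^T\\Z&Y\end{pmatrix}\succeq0,\end{array}\tag{1}$$
in the $n\times n$ matrices $X,Y,Z$, with optimal value $SDP_k$. At any feasible point, the columns of $X$ and the rows of $Z$ lie in the nullspace of $A$.

Their columnwise refinement, with value $SDP'_k\ge\alpha_k$, replaces the constraints on $Y$ and $Z$ by the stronger ones
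$$\begin{array}{l}\|Y_j\|_1\le kt_j,\quad\|Y_j\|_\infty\le t_j\le1,\quad\mathbf 1^Tt\le k,\\ \|Z_j\|_1\le kr_j,\quad\|Z_j\|_\infty\le r_j,\quad\mathbf 1^Tr\le1,\end{array}\tag{2}$$
with additional variables $r,t\in\mathbf R^n$. The bound of Juditsky and Nemirovski (2011) is
$$LP_k=\min_{V\in\mathbf R^{m\times n}}\ \max_{j\in[n]}\|(I-V^TA)e_j\|_{k,1}.$$

The tightness theorem of d'Aspremont and El Ghaoui (2011, §4.1) states that if $(X,Y,Z)$ solves (1) and $\epsilon>0$, then
$$\frac{SDP_k-\epsilon}{\mu}\le\alpha_k,\qquad \mu=c_1\Big(\sum_iX_{ii}^{1/2}\Big)\max\Big\{c_2\max_iY_{ii}^{1/2},\ \frac{c_1}k\sum_iY_{ii}^{1/2}\Big\}.\tag{3}$$
Here $c_1=\sqrt{2/\pi}+\sqrt{2\log\delta}$ and $c_2=\sqrt{2\log2n}+\sqrt{2\log\delta}$, with $\delta=3+3(\|Z\|_F^2+\mathbf{Tr}(XY))/\epsilon^2$. In particular, $c_1,c_2>1$.

We compare all these relaxations with a simpler bound, the pick-1 bound of Cho et al. (2018). Let
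$$a_i=\max\{x_i:\ Ax=0,\ \|x\|_1\le1\},\qquad i\in[n],$$
and let $P_k$ be the sum of the $k$ largest $a_i$.

**Lemma 1.** *We have $SDP'_k\le SDP_k\le P_k$ and $SDP'_k\le LP_k\le P_k$.*

**Proof.** The first inequality is immediate. Let $(X,Y,Z)$ be feasible in (1). Since $X$ is symmetric and its columns are null vectors,
$$X_{ii}\le a_i\sum_j|X_{ij}|\le a_i^2\sum_j\|X_j\|_1\le a_i^2 .$$
Hence $Z_{ii}\le(X_{ii}Y_{ii})^{1/2}\le a_i$. We also have $Z_{ii}\le a_i\sum_j|Z_{ij}|$. Thus $\mathbf{Tr}(Z)\le\sum_ia_ip_i$, where the numbers $p_i=\min\{1,\sum_j|Z_{ij}|\}$ lie in $[0,1]$ and sum to at most $k$. This gives $SDP_k\le P_k$.

Under (2), the identity $AZ^T=0$ shows that, for every $V$,
$$\mathbf{Tr}(Z)=\sum_jZ_j^T(I-V^TA)e_j\le\sum_jr_j\|(I-V^TA)e_j\|_{k,1},$$
so $SDP'_k\le LP_k$. The inequality $LP_k\le P_k$ is Proposition 1 of Cho et al. (2018). ∎

## 3 Tightness & Worst-Case Performance

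Since $\alpha_k\le1$, we study the upper bound
$$U_k=\min\{1,SDP_k\}.$$
Without this truncation, the ratio can equal $k$ for a trivial reason. If $A$ has $k^2$ zero columns and $D$ is the diagonal projector on them, then $(D/k^2,D,D/k)$ is feasible in (1) with value $k$.

### 3.1 Randomization

We first turn any covariance matrix on the nullspace into a lower bound on $\alpha_k$. As in d'Aspremont and El Ghaoui (2011), we sample a Gaussian null vector, but we compare expectations directly and so avoid all logarithmic losses.

**Lemma 2.** *Let $X\succeq0$ be nonzero with $AX=0$. Set $\sigma_j=X_{jj}^{1/2}$ and $\theta(X)=\|\sigma\|_{k,1}/\|\sigma\|_1$. Then $k/n\le\theta(X)\le\alpha_k$. Moreover, for $x\sim\mathcal N(0,X)$ and $\epsilon\in(0,1)$,*
$$\mathbf P\big(\|x\|_{k,1}\ge(1-\epsilon)\theta(X)\|x\|_1\big)\ge2\epsilon^2/\pi .$$

**Proof.** The bound $\theta(X)\ge k/n$ is clear. Let $T$ index the $k$ largest entries of $\sigma$, and let $\xi=\sum_{j\in T}|x_j|$. Since $\mathbf E|x_j|=\sqrt{2/\pi}\,\sigma_j$, we have $\mathbf E\xi=\theta(X)\,\mathbf E\|x\|_1$. Almost surely $\xi\le\alpha_k\|x\|_1$, so $\theta(X)\le\alpha_k$.

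Let $\mathcal G$ be the event $\xi\ge(1-\epsilon)\theta(X)\|x\|_1$. Then $\mathbf E\xi\le(1-\epsilon)\mathbf E\xi+\mathbf E[\xi1_{\mathcal G}]$. Minkowski's inequality gives $\mathbf E\xi^2\le(\pi/2)(\mathbf E\xi)^2$, and Cauchy–Schwarz yields $\epsilon^2\le(\pi/2)\mathbf P(\mathcal G)$. ∎

The main step is the choice of covariance. Let $T$ index the $k$ largest $a_i$. For $i\in T$, let $w_i$ be a null vector with $\|w_i\|_1=1$ whose $i$th entry is $a_i$. Define
$$X^{(1)}=\sum_{i\in T}w_iw_i^T,\qquad\theta_1=\max\Big\{\theta(X^{(1)}),\ \max_{i\in T}\|w_i\|_{k,1}\Big\}\le\alpha_k .$$

**Lemma 3.** *We have $P_k\le k\theta_1$ and*
$$(1-\theta_1)^2\,\frac{P_k^2}{1+P_k}\le n\,\theta_1^3 .\tag{4}$$

**Proof.** The first claim follows from $a_i\le\|w_i\|_{k,1}\le\theta_1$.

Let $\sigma_j^2=X^{(1)}_{jj}=\sum_{i\in T}w_{ij}^2$ and $p=\theta_1\|\sigma\|_1$. Since $\sigma_i\ge a_i$ on $T$, we have $P_k\le\|\sigma\|_{k,1}\le p$. Let $J$ be the complement of the positions of the $k$ largest entries of $\sigma$. Then
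$$\sum_{j\in J}\sigma_j\ge(1-\theta_1)\|\sigma\|_1,\qquad\text{and}\qquad|w_{ij}|\le\sigma_j\le p/k\quad\text{for }j\in J.$$

Fix $i\in T$. The $k$ largest magnitudes in $w_i$ sum to at most $\theta_1$, so they contribute at most $\theta_1p/k$ to $\sum_{j\in J}w_{ij}^2$. The other magnitudes are at most $\theta_1/k$ and sum to at most one, so they contribute at most $\theta_1/k$. Summing over $i$ gives $\sum_{j\in J}\sigma_j^2\le\theta_1(1+p)$. By Cauchy–Schwarz,
$$(1-\theta_1)^2\|\sigma\|_1^2\le n\theta_1(1+p).$$
Multiplying by $\theta_1^2/(1+p)$ proves (4), because $p^2/(1+p)$ increases with $p$. ∎

For wide matrices, we remove the dependence on $n$ by a trace argument of the kind used to prove the $\sqrt m$ performance limit.

**Lemma 4.** *If $n\ge2m$, one can compute $X^{(2)}\succeq0$ with $AX^{(2)}=0$ and $\theta(X^{(2)})\ge\frac12\sqrt{k/m}$.*

**Proof.** Let $Q$ be the orthoprojector on the null vectors supported in $[2m]$, so that $\mathbf{Tr}(Q)\ge m$. Its $k$ largest diagonal entries, indexed by $T'$, have sum $\tau\ge k/2$. Set $X^{(2)}=\sum_{i\in T'}Q_iQ_i^T$.

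The associated vector $\sigma$ is supported in $[2m]$. It satisfies $\|\sigma\|_2^2=\tau$, and $\sigma_i\ge Q_{ii}$ on $T'$. Hence $\theta(X^{(2)})\ge\tau/\sqrt{2m\tau}\ge\frac12\sqrt{k/m}$. ∎

Let $(X,Y,Z)$ solve (1). We define $L_k$ as the largest of $\theta(X)$, $\theta_1$ and, when $n\ge2m$, $\theta(X^{(2)})$.

**Theorem 1.** *For every $A\in\mathbf R^{m\times n}$ and $1\le k\le m<n$,*
$$L_k\le\alpha_k\le U_k\le\gamma L_k,\qquad\gamma=\min\Big\{k,\ 1+(4m)^{1/3},\ \frac{2m}k\Big\}.\tag{5}$$
*If $n\ge2m$, one can take $\gamma=\min\{k,2\sqrt{m/k}\}$. The same bounds hold with $U_k$ replaced by $\min\{1,SDP'_k\}$, $\min\{1,LP_k\}$ or $\min\{1,P_k\}$. Finally, $L_k\ge SDP_k/\mu$, with $\mu$ as in (3).*

**Proof.** Lemma 2 gives $L_k\le\alpha_k$. By Lemma 1, it suffices to bound $U=\min\{1,P_k\}$. Lemma 3 gives $U\le kL_k$.

If $n\ge2m$, Lemma 4 gives $U/L_k\le2\sqrt{m/k}\le2m/k$. Hence also $(U/L_k)^3\le k\cdot4m/k=4m$.

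If $n<2m$, set $\rho=U/\theta_1\ge1$. Lemma 2 gives $\rho\le n/k\le2m/k$. Since $U^3/2\le U^2/(1+U)\le P_k^2/(1+P_k)$ and $\theta_1\le1/\rho$, inequality (4) yields
$$(\rho-1)^3\le(1-1/\rho)^2\rho^3\le2n\le4m .$$

For the last claim, set $\sigma_i=X_{ii}^{1/2}$. Then
$$SDP_k\le\sum_i\sigma_iY_{ii}^{1/2}\le\|\sigma\|_{k,1}\max\Big\{\max_iY_{ii}^{1/2},\ \frac1k\sum_iY_{ii}^{1/2}\Big\}\le\mu\,\theta(X).\qquad∎$$

By Lemma 2, an expected $O(\epsilon^{-2})$ Gaussian samples suffice to produce a null vector $x\ne0$ with $\|x\|_{k,1}\ge(1-\epsilon)L_k\|x\|_1$.

### 3.2 Performance

We now show that the order $m^{1/3}$ in (5) is attained. The examples use a standard form of the random embeddings of Kashin (1977).

**Lemma 5.** *There is a constant $C_1\ge1$ such that, whenever $p\ge2^{10}q$, some $H\in\{\pm1\}^{p\times q}$ satisfies, for all $u\in\mathbf R^q$,*
$$\|Hu\|_1\ge\frac p3\|u\|_2,\qquad\|H\|_2\le C_1\sqrt p,\qquad\|Hu\|_{q,1}\le C_1q\sqrt{\log(p/q)}\,\|u\|_2 .$$

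**Proof.** Take independent uniform signs. Khintchine's inequality gives $\mathbf E\|Hu\|_1\ge p/\sqrt2$ for unit $u$. Symmetrization and contraction (Ledoux and Talagrand, 1991) give
$$\mathbf E\sup_{\|u\|_2=1}\big|\,\|Hu\|_1-\mathbf E\|Hu\|_1\big|\le4\sqrt{pq}\le p/8 .$$
By Markov's inequality, the first property holds with probability at least $1/2$.

A random $p'\times q$ sign matrix has spectral norm at most $C(\sqrt{p'}+\sqrt q+v)$, except with probability $2e^{-v^2}$ (Vershynin, 2018, Theorem 4.4.5). Apply this to $H$ with $v=2$, and to each of its at most $(ep/q)^q$ submatrices of size $q\times q$ with $v^2=q\log(ep/q)+4$. With Cauchy–Schwarz, this gives the other two properties, except with probability $4e^{-4}<1/2$. ∎

The first example below spreads a vector over blocks and embeds each block in $\ell_1$, an idea used by Indyk (2007). The second uses a feasible point modeled on Nemirovski's example in d'Aspremont and El Ghaoui (2011, §4.2).

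**Theorem 2.** *In each of the following cases there is a matrix $A\in\mathbf R^{m\times n}$, with $m<n\le2m$, that has the stated properties.*

*(a) If $k\le m^{1/3}/21$, then $U_k\ge1/3$ and $\alpha_k\le5/k$.*

*(b) If $m^{2/3}\le k\le m/2^{10}$, then $SDP'_k\ge1/(2C_1)$ and $\alpha_k\le3C_1(k/m)\sqrt{\log(2m/k)}$.*

**Proof.** (a) Choose a prime $q\in[k,2k]$, and take $H$ from Lemma 5 with $p=2^{10}q$. Index the entries of $u\in\mathbf R^{q^2}$ by the points of $\mathbf F_q^2$. For each of the $q^2$ nonvertical lines $\lambda$, let $u_\lambda\in\mathbf R^q$ be the restriction of $u$ to $\lambda$. Define $Mu$ by stacking the vectors $Hu_\lambda/p$ and padding with zeros to length $m\ge pq^2$. Set $A=[M,\,-I_m]$, whose null vectors are $x=(u,Mu)$.

Let $T$ index the $q$ largest magnitudes in $u$, and let $\tau_\lambda=|T\cap\lambda|$. Each $i\in T$ lies on $q$ lines, and $\sum_{\lambda\ni i}\tau_\lambda\le2q$ because two points share at most one line. By Cauchy–Schwarz and convexity,
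$$\|Mu\|_1\ge\frac13\sum_\lambda\|u_\lambda\|_2\ge\frac13\sum_{i\in T}|u_i|\sum_{\lambda\ni i}\tau_\lambda^{-1/2}\ge\frac q{3\sqrt2}\|u\|_{q,1}.$$
Also $\|Mu\|_\infty\le\|u\|_{q,1}/p$, so $\|x\|_{k,1}\le(1+2^{-10})\|u\|_{q,1}$. Therefore $\alpha_k\le5/q\le5/k$.

Each null vector $w_i=(e_i,Me_i)/(q+1)$ has unit $\ell_1$ norm. Summing over any $k^2$ points $i$, and now viewing $e_i$ in $\mathbf R^n$, set
$$X=\frac1{k^2}\sum_iw_iw_i^T,\qquad Y=\sum_ie_ie_i^T,\qquad Z=\frac1k\sum_ie_iw_i^T .$$
The block matrix in (1) is the sum of the outer products of the vectors $(w_i/k,e_i)$, and all norm constraints hold. The objective value is $k/(q+1)\ge1/3$.

(b) Let $n=m+k$, take $H$ from Lemma 5 with $p=n$ and $q=k$, and let the nullspace of $A$ be the range of $H$. The bound on $\alpha_k$ follows from the lemma.

The matrix $W=HH^T/k$ has unit diagonal and entries in $[-1,1]$. Its columns satisfy
$$\|W_j\|_1\le\sqrt n\,\|H\|_2/\sqrt k\le C_1n/\sqrt k\le2C_1k .$$
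Set $Z=W/(2C_1n)$, $X=Z/k$, $Y=kZ$, $r_j=1/n$ and $t_j=k/n$. This point satisfies (1) and (2), and $\mathbf{Tr}(Z)=1/(2C_1)$. ∎

Theorems 1 and 2(a) show that
$$\sup_{n,\,k,\,A}\ U_k/\alpha_k=\Theta(m^{1/3}).$$
By part (b) and Lemma 1, the same holds for $SDP'_k$ and $LP_k$ up to a factor $\sqrt{\log m}$. Part (b) also shows that the term $2m/k$ in (5) is sharp up to that factor.

## 4 Limits of Tractable Tests

We now extend the lower bound to all polynomial-time algorithms. The *randomized exponential time hypothesis* (see Impagliazzo et al., 2001) asserts that, for some $c>0$, no bounded-error randomized algorithm decides the satisfiability of 3-CNF formulas with $N_0$ clauses in time $O(2^{cN_0})$.

We use the quasilinear PCP theorem of Ben-Sasson and Sudan (2008) and Dinur (2007); see also Dinur and Manurangsi (2018, Theorem 6). In polynomial time, it maps such a formula to a 3-CNF formula $\phi$ with at most $N=N_0(\log N_0)^{O(1)}$ variables and clauses. If the input is satisfiable, so is $\phi$. Otherwise, every assignment violates at least a fraction $\eta$ of the clauses of $\phi$, where $\eta>0$ is an absolute constant.

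Throughout this section $N$ is large, and we set
$$s=\lceil\sqrt{2N}\rceil,\quad\kappa=\lceil N^{1/5}\rceil,\quad k=2^\kappa,\quad t=\lceil(\kappa+2)/\eta\rceil,\quad r=2s(\kappa+1)^2 .$$
The reduction takes $k$ short views of an assignment, each containing a few clauses and a linear hash. The columns of the matrix are the possible contents of these views, and its rows compare the views in pairs. A satisfying assignment then gives a null vector with $k$ nonzero entries. The work lies in showing that otherwise all null vectors are well spread.

### 4.1 Hashing

Let $E$ be an irreducible polynomial of degree $s$ over $\mathbf F_k$, found by exhaustive search in time $2^{O(s\kappa)}$. View $f\in\mathbf F_2^s$ as a polynomial of degree below $s$. For $z\in\mathbf F_k$, define
$$\Gamma_zf=\big((f^{2^i}\bmod E)(z)\big)_{i=0,\dots,\kappa}.$$
This map is linear over $\mathbf F_2$, so we regard $\Gamma_z$ as a binary matrix with $\kappa(\kappa+1)$ rows. Its first component is $f(z)$, hence
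$$f\ne f'\quad\Longrightarrow\quad\Gamma_zf=\Gamma_zf'\ \text{ for at most }s\text{ values of }z.\tag{6}$$

For a set $\mathcal T$ of binary matrices of the same size, with $s$ columns, define
$$\Delta(\mathcal T)=\sum_{z\in\mathbf F_k}\Big(|\mathcal T|-\big|\{\Lambda\Gamma_z^T:\Lambda\in\mathcal T\}\big|\Big).$$
Say that $\Lambda$ and $\Lambda'$ *collide at $z$* if $\Lambda\Gamma_z^T=\Lambda'\Gamma_z^T$. For any ordering of $\mathcal T$, the number $\Delta(\mathcal T)$ counts the pairs $(\Lambda,z)$ such that $\Lambda$ collides at $z$ with an earlier element.

Guruswami et al. (2009, Theorem 3.3, with $h=2$) prove that in the bipartite graph joining $f$ to the pairs $(z,\Gamma_zf)$, any $K\le2^{\kappa+1}$ polynomials have at least $\big(k-(s-1)(\kappa+1)\big)K$ neighbors. Thus
$$\Delta(\mathcal T)\le s(\kappa+1)|\mathcal T|\quad\text{for every set }\mathcal T\text{ of at most }2k\text{ row vectors.}\tag{7}$$
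We need a version for matrices that does not depend on their number of rows.

**Lemma 6.** *Every set $\mathcal T$ of at most $2k$ matrices as above satisfies $\Delta(\mathcal T)\le r|\mathcal T|$.*

**Proof.** Let $\ell=s(\kappa+1)$. We prove $\Delta(\mathcal T)\le2\ell|\mathcal T|\log_2|\mathcal T|$ by induction, the case $|\mathcal T|=1$ being trivial.

Choose a row on which the matrices do not all agree. Partition $\mathcal T$ by the value of this row into classes $\mathcal T_1,\mathcal T_2,\dots$, of sizes $n_1\ge n_2\ge\cdots$. Let $d_c$ count the $z$ at which the row value of class $c$ collides with that of an earlier class. Then $d_1=0$, and (7) gives $\sum_{c=2}^ed_c\le\ell e\le2\ell(e-1)$ for $e\ge2$. Summation by parts yields $\sum_cd_cn_c\le2\ell\sum_{c\ge2}n_c$.

Matrices from different classes collide only if their row values do. Therefore
$$\Delta(\mathcal T)\le\sum_c\Delta(\mathcal T_c)+\sum_cd_cn_c\le2\ell\Big(n_1\log_2n_1+\sum_{c\ge2}n_c\log_2(2n_c)\Big).$$
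Since $2n_c\le|\mathcal T|$ for $c\ge2$, the induction is complete. ∎

The next lemma is a variant of the collision argument of Berinde et al. (2008).

**Lemma 7.** *Let $\Lambda^1,\Lambda^2,\dots$ be distinct matrices as above, with weights $\omega_1\ge\omega_2\ge\dots\ge0$, and mark the first $p\le k$ of them. Let $d_j$ count the $z$ at which $\Lambda^j$ collides with an earlier marked matrix. Then $\sum_jd_j\omega_j\le2r\sum_j\omega_j$.*

**Proof.** We may assume $p\ge1$. By summation by parts, it suffices to show that $\sum_{j\le e}d_j\le2re$ for all $e$. For $e\le p$, this follows from Lemma 6.

For $e>p$, split $\{p+1,\dots,e\}$ into at most $e/p$ sets $J$ of size at most $p$. Lemma 6 gives $\sum_{j\in[p]\cup J}d_j\le2rp$ for each $J$, and we add these bounds. ∎

### 4.2 Reduction

Our views are built on random sets of clauses, as in Dinur and Manurangsi (2018). A symmetric matrix gives any two views a common hash, as in the key distribution scheme of Blom (1984). A third view exposes disagreements, as in the agreement test of Raz and Safra (1997).

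Store the variables of $\phi$ in distinct entries $(b,c)$, $b\le c$, of a symmetric matrix $S\in\mathbf F_2^{s\times s}$, and call $b$ the *home row* of the variable. For each $y\in\mathbf F_k$, draw $t$ clauses independently and uniformly. Let $I_y$ be the set of home rows of their variables, and let $\Pi_y$ be the matrix obtained by stacking $\Gamma_y$ and the rows $e_b^T$, $b\in I_y$.

A *label at $y$* is a matrix $\Pi_yS$, where $S$ is symmetric and satisfies the $t$ clauses drawn at $y$. We introduce one coordinate $i$ for each pair $(y_i,\Lambda^i)$ with $\Lambda^i$ a label at $y_i$. Let $\mathcal L_y=\{i:y_i=y\}$, and let $n$ be the number of coordinates. For each $i$, fix a symmetric $S^i$ that satisfies the clauses at $y_i$ and has $\Lambda^i=\Pi_{y_i}S^i$.

Each $\Pi_y$ has $O(\kappa^2)$ rows. To test whether a matrix is a label, we solve a linear system and read the rows indexed by $I_y$. All labels can therefore be listed in time $2^{O(s\kappa^2)}=2^{O(N^{9/10})}$.

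If some $\mathcal L_y$ is empty, then $\phi$ is unsatisfiable and we stop. Otherwise, any row in $I_y$ has at least $s-3t$ entries unconstrained by the clauses at $y$, so
$$2^{s-3t}\le n\le2^{O(N^{9/10})}.\tag{8}$$

Define a real matrix $B$ with one row for each triple $(y,z,D)$, where $y,z\in\mathbf F_k$ and $D$ is a binary matrix of the size of $\Pi_y\Pi_z^T$:
$$(Bx)_{y,z,D}=\sum_{\substack{i\in\mathcal L_y\\ \Pi_yS^i\Pi_z^T=D}}x_i\ -\sum_{\substack{j\in\mathcal L_z\\ \Pi_yS^j\Pi_z^T=D}}x_j .\tag{9}$$
By symmetry, the two conditions read $\Lambda^i\Pi_z^T=D$ and $\Pi_y(\Lambda^j)^T=D$, so they depend only on the labels. The matrix $B$ can be built in time $2^{O(N^{9/10})}$. Each of its columns has at most $2k$ nonzero entries, all equal to $\pm1$.

If $S$ satisfies $\phi$, then the indicator vector of the $k$ coordinates $(y,\Pi_yS)$ lies in the nullspace of $B$. The next lemma treats the other case.

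**Lemma 8.** *Suppose every assignment violates at least a fraction $\eta$ of the clauses of $\phi$. With probability at least $1-2^{-N}$, either the construction stops or*
$$\|x\|_{k,1}\le2\|Bx\|_2+\frac Rk\|x\|_1\quad\text{for all }x\in\mathbf R^n,\qquad R=8r+(4s+2)N .\tag{10}$$

**Proof.** A fixed assignment satisfies all clauses at $y$ with probability at most $(1-\eta)^t\le1/(4k)$. It does so for $N$ different values of $y$ with probability at most $\binom kN(4k)^{-N}\le4^{-N}$. Hence, with probability at least $1-2^{-N}$,
$$\text{every assignment satisfies all clauses at }y\text{ for fewer than }N\text{ values of }y.\tag{11}$$
Assume (11) and fix $x$. Order the coordinates by decreasing $|x_i|$, and let $T$ consist of the first $k$.

*Step 1: selecting rows of $B$.* For each coordinate $j$, let $d_j$ count the $z$ at which $\Lambda^j$ collides with $\Lambda^i$ for some earlier $i\in T\cap\mathcal L_{y_j}$. Applying Lemma 7 in each $\mathcal L_y$ gives
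$$\sum_jd_j|x_j|\le2r\|x\|_1.\tag{12}$$

Say that $i,i'\in T$ *conflict* if $S^ie_b\ne S^{i'}e_b$ for some $b\in I_{y_i}\cap I_{y_{i'}}$. Say that $z$ *hides* this conflict if $\Gamma_zS^ie_b=\Gamma_zS^{i'}e_b$ for all $b\in I_{y_i}\cap I_{y_{i'}}$. Call a pair $(i,z)\in T\times\mathbf F_k$ *good* if

- (G1) $\Lambda^i$ does not collide at $z$ with the label of an earlier coordinate in $\mathcal L_{y_i}$, and
- (G2) $z$ hides at most $2s$ conflicts involving $i$.

For fixed $i$, condition (G1) fails for exactly $d_i$ values of $z$. The coordinate $i$ has at most $k$ conflicts, and by (6) each is hidden by at most $s$ values of $z$. So (G2) fails for at most $k/2$ values, and $i$ belongs to at least $k/2-d_i$ good pairs.

To a good pair $(i,z)$ we attach the row $(y_i,z,\Lambda^i\Pi_z^T)$ of $B$. There are at most $k^2$ such rows, and they are distinct by (G1). Write $F_{iz}$ and $F'_{iz}$ for the first and second sums in (9) at this row. By Cauchy–Schwarz,
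$$\sum_{\text{good}}|F_{iz}|\le k\|Bx\|_2+\sum_{\text{good}}|F'_{iz}|.\tag{13}$$

*Step 2: the first sums are large.* The sum $F_{iz}$ contains $x_i$. Any other term $x_j$ has a label that collides with $\Lambda^i$ at $z$, and $j$ comes after $i$ by (G1). So $z$ is counted in $d_j$. Each pair $(j,z)$ arises in this way at most once, because the selected rows are distinct. Using (12),
$$\sum_{\text{good}}|F_{iz}|\ge\sum_{i\in T}\Big(\frac k2-d_i\Big)|x_i|-\sum_jd_j|x_j|\ge\frac k2\|x\|_{k,1}-4r\|x\|_1 .\tag{14}$$

*Step 3: the second sums are small.* Fix $z$ and $j\in\mathcal L_z$. Let $V$ be the set of $i\in T$ such that $(i,z)$ is good and $x_j$ appears in $F'_{iz}$. Every $i\in V$ satisfies
$$\Pi_{y_i}S^i\Pi_z^T=\Pi_{y_i}S^j\Pi_z^T .$$
By (G1), distinct elements of $V$ have distinct values $y_i$. The identity also gives $\Gamma_zS^ie_b=\Gamma_zS^je_b$ for all $b\in I_{y_i}$. The right-hand side does not depend on $i$, so $z$ hides every conflict within $V$.

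By (G2), the conflict graph on $V$ has maximum degree at most $2s$. It therefore has an independent set $V'$ of size at least $|V|/(2s+1)$.

Whenever a variable has its home row in $I_{y_i}$ for some $i\in V'$, give it the value stored in $S^i$, and set the other variables arbitrarily. This is well defined because $V'$ has no conflicts. The resulting assignment satisfies all clauses at $y_i$ for every $i\in V'$. By (11), $|V'|<N$, and so $|V|\le(2s+1)N$. Summing over $j$,
$$\sum_{\text{good}}|F'_{iz}|\le(2s+1)N\|x\|_1.\tag{15}$$
Combining (13), (14) and (15) gives (10). ∎

### 4.3 Complexity

The matrix $B$ has far too many rows. Because (10) involves only the Euclidean norm of $Bx$, a random projection reduces their number to the level dictated by Lemma 4.

**Theorem 3.** *Assume the randomized exponential time hypothesis, and fix a rational $\beta\in(0,1)$. No bounded-error randomized polynomial-time algorithm, given $k$ and an integer matrix $A$ of size $m\times n$ with $m=\lceil k^{1/\beta}\rceil$ and $n\ge2m$, distinguishes for all large $k$ between*
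$$\alpha_k=1\qquad\text{and}\qquad\alpha_k\le\frac{(\log m)^8}{\min\{k,\sqrt{m/k}\}} .$$
*In particular, taking $\beta=1/3$, no such algorithm approximates $\alpha_k$ within a factor smaller than $m^{1/3}/(\log m)^8$.*

**Proof.** Construct $B$ from $\phi$ as above. Let $A=GB$, where $G$ has $m$ rows of independent uniform signs. Since $\log m=\Theta(N^{1/5})$, the lower bound in (8) gives $n\ge2m$ for large $N$.

If $\phi$ is satisfiable, $A$ has a null vector with exactly $k$ nonzero entries, so $\alpha_k=1$.

Otherwise, let $\mathcal K=\{Bx:\|x\|_1\le1\}$. This is the convex hull of $2n$ points of Euclidean norm at most $\sqrt{2k}$. Its Gaussian width $w(\mathcal K)=\mathbf E\sup_{v\in\mathcal K}g^Tv$, with $g$ standard Gaussian, is therefore at most $2\sqrt{k\log2n}$. The $M^*$ bound for matrices with independent isotropic subgaussian rows (Vershynin, 2018, Theorem 9.4.2) gives
$$\mathbf E\,\mathrm{diam}(\mathcal K\cap\ker G)\le C\,w(\mathcal K)/\sqrt m .$$
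Hence, with probability at least $9/10$, every null vector of $A$ satisfies $\|Bx\|_2\le20C\sqrt{k\log(2n)/m}\,\|x\|_1$. When (10) also holds,
$$\alpha_k\le\frac Rk+40C\sqrt{\frac{k\log2n}m}=\frac{O(N^{3/2})}{\min\{k,\sqrt{m/k}\}} .$$
Since $(\log m)^8=\Theta(N^{8/5})$, this is below the stated threshold for large $N$.

The reduction takes time $2^{O(N^{9/10})}$ and fails with probability at most $1/10+2^{-N}$. A polynomial-time distinguishing algorithm, with its error reduced to $1/10$ by repetition, would decide the original formula with error below $1/3$ in time $2^{O(N^{9/10})}=2^{o(N_0)}$. This contradicts the hypothesis. ∎

For matrices with $n\ge2m$, Theorem 3 matches the ratio $\min\{k,2\sqrt{m/k}\}$ of Theorem 1 up to a polylogarithmic factor, at every rational exponent $\beta\in(0,1)$.

## 5 Conclusion & Open Questions

We have shown that the truncated semidefinite relaxation of the nullspace constant has worst-case ratio $\Theta(m^{1/3})$, and that null vectors within this ratio can be found by sampling. Under the randomized exponential time hypothesis, this ratio is optimal among all polynomial-time algorithms, up to a polylogarithmic factor.

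Two questions remain. The hard instances of Section 4 have $n$ quasi-polynomial in $m$, so they do not rule out a better algorithm when $n=O(m)$. Also, Theorem 2 does not determine the worst-case ratio of the relaxation at each individual cardinality between $m^{1/3}$ and $m^{2/3}$.
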